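# The Exponential Price of Continuity in Differentiable Contact Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order randomized smoothing is biased on discontinuous simulators, and the usual remedy is to make the contact model continuous. We prove that this remedy has an exponential price. Consider one ball above a floor, with any restitution coefficient in $[0,1]$, smoothed by a Gaussian force of fixed intensity. For **every** consistent simulator with differentiable rollouts, the first-order gradient over a horizon $T$ at time resolution $h$ has variance $\exp(\Omega(T/h))$, whereas the zeroth-order gradient has variance $O(T)$. This rate is sharp. The failure already occurs at polynomial batch sizes: for the standard complementarity time-stepper, the error of an average of $n$ first-order samples grows at least like $n^{1/3-o(1)}$ with high probability, until $n$ is exponentially large. Continuity is the cause. A consistent *discontinuous* simulator of the same ball admits an unbiased, boundary-corrected first-order estimator with polynomial variance.

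## 1 Introduction

Randomized smoothing makes contact-rich objectives differentiable by averaging them over perturbed controls. The smoothed gradient can be estimated from costs alone, by the zeroth-order bundled gradient (ZoBG), or by differentiating the simulator, by the first-order bundled gradient (FoBG). The latter is biased at discontinuities [Suh et al., 2022]. Scheffler et al. [2026] traced this bias to missing surface integrals and proposed corrected estimators, among them CFoBG. Their formula requires the classical gradient and the jumps to be integrable. It does not say how large these terms become as a simulator is made accurate.

Much of simulator design aims to remove the jumps altogether, through compliant contact, position-level complementarity, or time-of-impact computations [Hu et al., 2020]. This is known to carry a cost. Suh et al. [2022] show that the variance for a ramp of width $\nu$ scales as $1/\nu$, and observe large variances with stiff springs. Recent methods are designed to mitigate such effects [Onoda et al., 2026, Aditya et al., 2026]. Discretized sensitivities can be wrong even when trajectories converge [Stewart and Anitescu, 2010]. Chaotic systems amplify gradients exponentially in physical time [Parmas et al., 2018, Metz et al., 2021]; see Shu et al. [2026] for a survey. These results leave open whether a better contact model could be accurate and differentiable with moderate variance.

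We show that no such model exists, even for a single ball.

- **A universal lower bound (Theorem 1).** The mean absolute first-order gradient is exponential in $T/h$ for every consistent simulator with differentiable rollouts. The bound extends to all unbiased backward passes and to CFoBG (Corollary 1).
- **More samples make it worse (Theorem 2).** For the standard plastic time-stepper with $N$ steps, the FoBG error is at least a fixed power of the batch size, for all batches between $N$ and $\exp(cN)$.
- **Discontinuity removes the obstruction (Theorem 3).** Keeping the jumps and correcting for them gives polynomial variance.

To our knowledge, Theorem 1 is the first such lower bound that holds for all contact models, and the first that is superpolynomial in the stiffness or in $1/h$ at a fixed horizon.

The proof counts the folds of a curve of trajectories. This is the horseshoe idea from dynamical systems, which Holmes [1982] applied to a ball on a vibrating table. Here the smoothing noise creates the folds, and the point is that their number outweighs their improbability. For plastic impacts this depends on the persistence exponent $1/4$ of integrated Brownian motion [McKean, 1963, Goldman, 1971]. The continuous-time noisy ball was constructed by Bertoin [2008] and Jacob [2011]. We use no uniqueness property of that process.

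Section 2 sets up the model, Section 3 states the lower bound, and Section 4 treats two concrete simulators. Section 5 concludes. Full proofs are in the appendices.

## 2 Background

### 2.1 Rigid contact

A unit mass has state $z=(x,v)$, its height and velocity, measured in the maximum norm. The state is *airborne* if $x>0$. An *input* is a continuous function $w$ with $w(0)=0$, representing the time integral of the applied force. The *free flight* from $z$ has velocity $v+w(t)$.

Fix a restitution coefficient $e\in[0,1]$. A *rigid motion* on $[0,1]$ with data $(z,w)$ is a pair $(X,V)$ such that

$$X(t)=x+\int_0^tV\ge0,\qquad V=v+w+A,\qquad V(t)=-eV(t^-)\ \text{ if }X(t)=0,\ t<1. \tag{1}$$

The contact impulse $A$ is nondecreasing and right-continuous, starts at $0$, and is locally constant where $X>0$. Rigid motions need not be unique.

### 2.2 Simulators

Fix an airborne initial state $z_0$. A *simulator* assigns to each resolution $h>0$ and input $w$ a sequence of states $z_k=(x_k,v_k)$, where $z_k$ is a Borel function of $w|_{[0,kh]}$.

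A *window* consists of steps $k,\dots,k+m$ and has duration $\tau=mh$. We *rescale* it by dividing heights by $\tau^{3/2}$, dividing velocities by $\tau^{1/2}$, and replacing the input by $t\mapsto\tau^{-1/2}(w(kh+\tau t)-w(kh))$. This change of units preserves both (1) and Brownian motion.

**Definition 1.** A simulator is *consistent* if the following holds for every sequence of inputs and windows with $h\to0$ and $m\to\infty$. Suppose the rescaled initial states converge to an airborne $z$ and the rescaled inputs converge uniformly to $w$. Then some rigid motion with data $(z,w)$ either has $X(1)=0$, or has $(X(1),V(1))$ as a limit point of the rescaled final states.

Thus the simulator obeys rigid mechanics on time scales much longer than $h$. No rate of convergence is required. For a scheme with no intrinsic scale other than its step, rescaling simply replaces $h$ by $1/m$, so consistency only asks for convergence on continuous inputs as the step vanishes.

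We use three examples. Write $\tilde v_k=v_k+\Delta w_k$, where $\Delta w_k=w((k+1)h)-w(kh)$.

- **LCP** [Paoli and Schatzman, 2002]. Set $x_{k+1}=\max(x_k+h\tilde v_k,\,-ex_{k-1})$ and $v_{k+1}=(x_{k+1}-x_k)/h$, with $x_{-1}=x_0-hv_0$. For $e=0$ this is the complementarity step of Stewart and Trinkle [1996].
- **Spring** ($e=1$). Solve $\mathrm dx=v\,\mathrm dt$ and $\mathrm dv=\mathrm dw+\kappa\max(-x,0)\,\mathrm dt$ exactly, with stiffness $\kappa=h^{-2}$.
- **Flip.** Set $v_{k+1}=\tilde v_k$ if $x_k+h\tilde v_k\ge0$, and $v_{k+1}=-e\tilde v_k$ otherwise. Then set $x_{k+1}=x_k+hv_{k+1}$.

All three are consistent (Proposition 1, Appendix A). The first two are continuous, and the third is not.

### 2.3 Bundled gradients

Let $B$ be a standard Brownian motion. A *rollout* with parameter $\theta\in\mathbb R$ is the simulation with input

$$w(t)=\theta t+B_t+\int_0^t\pi_{\lfloor s/h\rfloor}(z_{\lfloor s/h\rfloor})\,\mathrm ds. \tag{2}$$

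The Borel functions $\pi_k$, bounded by $L$, include gravity, the nominal control, and any feedback. For a time-stepper, (2) adds an independent force $\omega_k\sim\mathcal N(0,\sigma^2)$ at each step, with $\sigma^2=1/h$. This is the scaling under which the effect of smoothing neither vanishes nor diverges as $h\to0$.

Let $T=Nh$ and $f=\ell(x_N)$, where $\ell$ is $\mathcal C^1$, both $\ell$ and $\ell'$ are bounded, and $\ell'(0)\neq0$. We want $g=\partial_\theta\mathbb E f$ at $\theta=0$. The one-sample estimators are

$$\text{ZoBG}=f\,B_T,\qquad\text{FoBG}=G:=\partial_\theta f|_{\theta=0}. \tag{3}$$

ZoBG is unbiased for every simulator, with variance at most $T\|\ell\|_\infty^2$.

We call the rollouts *differentiable* if, for every noise path and every $k$, the map $\theta\mapsto x_k$ is locally absolutely continuous and $\theta\mapsto v_k$ is continuous wherever $x_k>0$. This allows kinks, square-root singularities at grazing, and velocity jumps on the floor.

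## 3 Main result

### 3.1 An exponential lower bound

**Theorem 1.** *Let a simulator be consistent for some $e\in[0,1]$. There are $c>0$, depending only on the simulator, and $h_0>0$, depending also on $L$ and $\ell$, with the following property. If $h\le h_0$, $T=Nh\ge2$, and the rollouts are differentiable, then*

$$\mathbb E|G|\ge\exp(cT/h)\qquad\text{and}\qquad\operatorname{Var}(G)\ge\exp(cT/h). \tag{4}$$

The variance is understood to be infinite if $G$ is not square integrable.

**Sharpness.** For LCP and Spring with uniformly Lipschitz $\pi_k$, one step is Lipschitz in $(x/h,v,\theta)$, uniformly in $h\le1$. The rollouts are therefore differentiable, and $|G|\le\exp(CN)$. The variance is thus $\exp(\Theta(N))$ for LCP and $\exp(\Theta(T\sqrt\kappa))$ for a spring of stiffness $\kappa$.

**Mechanism.** Two balls at distance $\eta$ land about $\eta$ apart in time. In between, the noise delivers an impulse of order $\sqrt\eta$. One ball receives it after its impact and the other before, so they leave at distance $\sqrt\eta$. Even after a plastic impact, both then take off with probability at least of order $\eta^{1/4}$.

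A continuous curve of diameter $\sqrt\eta$ contains about $\eta^{-1/2}$ consecutive pairs of this kind. On average, one bounce therefore turns it into at least about $\eta^{-1/4}$ curves of the original diameter. For a small fixed $\eta$ this number exceeds two. By consistency and scale invariance, the doubling can be repeated after every bounded number of steps.

### 3.2 Other first-order estimators

**Corollary 1.** *In Theorem 1, suppose that $f$ is a Lipschitz function of the perturbed force sequence $(\theta+\omega_k)_{k<N}$.*

*(i) Let $\widehat g$ be any function of this sequence and of independent auxiliary randomness. If $\widehat g$ is unbiased for $\partial_\theta\mathbb Ef$ whenever the mean of the sequence lies in some neighborhood of $0\in\mathbb R^N$, then $\mathbb E|\widehat g|\ge\exp(cN)$.*

*(ii) For $h$ small enough, there is a nominal $\theta\in[0,1]$ at which CFoBG with $n\ge2$ antithetic pairs has root-mean-square error at least $n^{-2}\exp(cN/2)-CN$. Here $C$ depends only on $\ell$.*

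Part (i) covers gradient clipping, truncated backpropagation, and surrogate Jacobians evaluated along the rollout. Each of these is either biased or exponentially noisy.

## 4 Applications to differentiable simulation

### 4.1 Averaging with the standard time-stepper

A large variance could come from events too rare to be sampled. For the standard plastic time-stepper, the harmful rollouts already appear in batches of size $N$.

**Theorem 2.** *Consider LCP with $e=0$, a fixed horizon $T$, and state-independent forces $\pi_k$. For every $\alpha>3/4$ there is $c>0$ such that, for large $N$,*

$$\mathbb P(|G|\ge t)\ge c\,t^{-\alpha}\qquad\text{for }N\le t\le\exp(cN). \tag{5}$$

*Consequently, for every $\beta\in(0,1/3)$ there are $c,C>0$ such that, for large $N$, the average $\overline G_n$ of $n$ independent samples satisfies*

$$\mathbb P\big(|\overline G_n-g|\ge n^\beta\big)\ge1-Cn^{-c}\qquad\text{for }N\le n\le\exp(cN). \tag{6}$$

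Here $\overline G_n$ is exactly unbiased and has finite variance. Its convergence nevertheless cannot begin before exponentially many samples have been drawn.

### 4.2 Keeping the discontinuities

Now consider Flip with state-independent $\pi_k$. Step $k$ changes branch when its Brownian increment crosses

$$b_k=-x_k/h-v_k-h(\theta+\pi_k).$$

Replace that increment by $b_k$ and keep all the others. Let $f_k^+$ be the resulting cost when step $k$ takes the free branch, and $f_k^-$ the cost when it takes the impact branch.

Dots denote derivatives in $\theta$ with all branches frozen, and $p_h$ is the $\mathcal N(0,h)$ density. For an independent uniform index $K\in\{0,\dots,N-1\}$, set

$$\widehat g=\ell'(x_N)\,\dot x_N-N\,p_h(b_K)\,\dot b_K\,(f_K^+-f_K^-). \tag{7}$$

This estimator takes three rollouts. It is a boundary correction of the kind used by Lee et al. [2018] and Scheffler et al. [2026], sampled as in smoothed perturbation analysis [Gong and Ho, 1987].

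**Theorem 3.** *For every $e\in[0,1]$ and $h\le1\le T$, the estimator (7) is unbiased and satisfies*

$$|\widehat g|\le T^2\|\ell'\|_\infty+3T^3h^{-5/2}\|\ell\|_\infty .$$

The construction is standard. Together with Theorem 1, it gives an exponential separation between continuous and discontinuous simulators of the same physics. A continuous simulator must fill the gap between two separating trajectories, and later impacts stretch everything in that gap. A discontinuous simulator can leave the gap empty.

## 5 Conclusion

Under smoothing noise of fixed intensity, no contact simulator combines consistency, differentiable rollouts, and subexponential first-order variance. Removing discontinuities can therefore be exponentially more costly than correcting for them.

**Limitations and future work.** The proofs concern one frictionless contact. This rules out a general-purpose simulator with all three properties, but it does not predict the variance on every task. The per-step noise must be large compared with the other forces, and the constants are not optimized. Theorem 2 is proved for one scheme only. Theorem 3 does not improve on ZoBG. Estimators that accept a bias or choose their rollouts adaptively lie outside our lower bounds.

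## A Proofs for Section 2

**Proposition 1.** *LCP, Flip and Spring are consistent.*

*Proof. LCP and Flip.* After rescaling, both recursions keep their form, with step $1/m$. Write $v_{k+1}=v_k+\Delta w_k+p_k$. Then $p_k\ge0$, and we call step $k$ a *contact* if $p_k>0$. Let $\epsilon_m=\max_k|\Delta w_k|$, which tends to $0$. For large $m$ the first two steps are not contacts. At a contact,

$$v_{k+1}\le e\max(-v_{k-1},-v_k)+\epsilon_m,\qquad v_{k+2}\ge-ev_k-2\epsilon_m. \tag{8}$$

For Flip this is immediate. For LCP, the quantity $x_{k+1}+ex_{k-1}$ is always nonnegative and vanishes at a contact. Comparing it with its two neighbors gives (8).

For $j<k$, let $o_{jk}$ be the oscillation of the input between steps $j$ and $k$. Positivity of the impulses, and (8) at the last contact strictly between $j$ and $k$ if there is one, give

$$v_j-o_{jk}\le v_k\le\max(e|v_j|,v_{j+1})+2o_{jk}+\epsilon_m. \tag{9}$$

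Taking $j=0$ bounds the velocities and the total impulse. By Helly's theorem, along a subsequence the cumulative impulse converges to a nondecreasing $A$ at its continuity points. The heights then converge uniformly to some $X$. Heights are at least $-O(1/m)$, and contacts occur only at heights $O(1/m)$. Hence $X\ge0$, the impulse $A$ is locally constant on $\{X>0\}$, and the final states converge if $X(1)>0$.

Suppose $X(t)=0$ with $t<1$, and put $u=-V(t^-)\ge0$. Applying (9) at continuity points on either side of $t$ gives $V(t)\le eu$. If $u=0$, equality follows from monotonicity of $A$. If $u>0$, then $X>0$ just before $t$, and contacts must occur at times tending to $t$. At the first of them, $v_k\to-u$. The lower bounds in (8) and (9) then give $V(t)\ge eu$.

*Spring.* The rescaled impulse is $\mathrm dA=m^2X_-\,\mathrm dt$, where $X_-=\max(-X,0)$. For $\tilde w=w-w(t_0)$ with any fixed $t_0$,

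$$\mathrm d\left[\tfrac12(V-\tilde w)^2+\tfrac12m^2X_-^2\right]=-\tilde w\,\mathrm dA. \tag{10}$$

With $t_0=0$, this bounds $(v+A)^2$ by $v^2+2\|w\|_\infty A$. So $A$ and the bracket are bounded, and $X_-\to0$ uniformly. Extract a limit as above.

Since $\int m^2X_-^2\le\|X_-\|_\infty A(1)\to0$, the potential term tends to zero almost everywhere along a further subsequence. Apply (10) across shrinking neighborhoods of a zero $t_0$ of the limit. This gives $|V(t_0)|=|V(t_0^-)|$, and $X\ge0$ fixes the signs. □

## B Proofs for Section 3

**Setting.** Constants $c,C>0$ may change from line to line. We write $\iota(t)=t$, and $\asymp$ denotes equality up to constant factors. We use three standard facts.

**(F1) Persistence.** For the Brownian free flight from $(0,v)$ with $v>0$, the first return time $\zeta$ to height zero satisfies $\mathbb P(\zeta>t)\asymp\min(1,v^{1/2}t^{-1/4})$ [McKean, 1963, Goldman, 1971; see Jacob, 2011, eq. (2.7)]. If $W_j$ is a standard Gaussian random walk and $Y_j=W_1+\dots+W_j$, then $\mathbb P(Y_1,\dots,Y_m>0)\asymp m^{-1/4}$ [Dembo et al., 2013].

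**(F2) Association.** Call an event *increasing* if it is preserved by adding a nondecreasing input to $B$. Two increasing events are nonnegatively correlated [Barbato, 2005].

**(F3) Steering.** Let $\chi$ be a path with bounded acceleration on an interval of length at most $1$, and let $\phi=\dot\chi-\dot\chi(0)$. By the Cameron–Martin formula, $\mathbb P(\|B-\phi\|_\infty\le\epsilon)\ge c$, where $c$ depends only on $\epsilon$ and the acceleration bound. On this event the free flight from $(\chi(0),\dot\chi(0))$ stays within $\epsilon$ of $(\chi,\dot\chi)$. Its Riemann-sum version with step $1/m$ stays within $\epsilon+O(1/m)$.

Any two states of a compact airborne set can be joined by such a path in any time in $[1/8,1]$, with uniformly bounded acceleration and uniformly positive height. It suffices to interpolate $\log x$ by a cubic.

**Lemma 1** (Take-off)**.** *Fix a compact airborne set $\mathcal K$ and $r>0$. Uniformly in $y\in\mathcal K$:*

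*(a) For $v\in(0,2]$ and $t\in[1/4,1]$, with probability at least $c\sqrt v$ the Brownian free flight from $(0,v)$ is airborne on $(0,t]$ and ends within $r$ of $y$.*

*(b) For large $m$, with probability at least $cm^{-1/4}$ we have $Y_1,\dots,Y_m>0$ and $|(Y_m/m^{3/2},W_m/m^{1/2})-y|\le r$.*

*Proof.* (a) The events $\{\zeta>1/8\}$ and $\{X(1/8)\ge1,\ V(1/8)\ge0\}$ are increasing. By (F1) and (F2), their intersection has probability at least $c\sqrt v$.

If $V$ reaches a level $R>2$ before $\zeta$, it stays positive for a further time $R^2$ with probability bounded below by an absolute constant. So it reaches $R$ before $\zeta$ with probability at most $C\,\mathbb P(\zeta>R^2)\le C\sqrt{v/R}$.

For a large fixed $R$, the flight therefore survives until time $1/8$ and lies then in $[1,R]\times[0,R]$, with probability at least $c\sqrt v$. The Markov property and (F3) conclude.

(b) Apply the same argument to the rescaled walk at step $\lfloor m/8\rfloor$. The discrete parts of (F1) and (F3) give the same bounds, with $m^{-1/2}$ in place of $v$. □

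For the rest of this appendix, $\mathcal K=[1/4,2]\times[-1,1]$.

**Lemma 2** (One bounce)**.** *There is $c>0$ such that the following holds for all small $\eta$. Let $z,y\in\mathcal K$ and $|z-z'|=\eta$. There is a set $E$ of inputs, of Wiener measure at least $c\eta^{1/4}$, such that for $w\in E$, any two rigid motions with data $(z,w)$ and $(z',w)$ end within $1/20$ of $y$, at heights differing by at least $\sqrt\eta/50$.*

*Proof. Step 1: approach.* The difference $D(t)$ between the two free-flight heights is affine, and its larger coefficient has modulus $\eta$. Hence $|D(t_*)|\ge\eta/8$ for some $t_*\in\{1/4,1/2\}$. On $I=[t_*-1/16,\,t_*+1/16]$ we then have $\eta/16\le|D|\le2\eta$.

Let $S$ be the first time that either free flight reaches the floor. Let $E_1$ be the event that $S\in I$ and both velocities at $S$ lie in $[-2,-1/2]$. Apply (F3) to a path from $z$ that is positive before $I$ and equals $t_*-t$ on $I$. This gives $\mathbb P(E_1)\ge c$.

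On $E_1$, label the balls so that their states just before $S$ are $(0,-u)$ and $(d,-u')$. Then $|u-u'|\le\eta$ and $\Delta:=d/u'\in[\eta/32,4\eta]$.

*Step 2: separation.* Put $S_2=S+2\Delta$, and let $E_2$ be the event

$$\big|B_{S+s}-B_S-s/\sqrt\Delta\big|\le\sqrt\Delta/10\qquad(0\le s\le2\Delta).$$

By the strong Markov property and scaling, its conditional probability is an absolute constant. On $E_2$, ball 2 lands at $S'=S+\Delta(1+O(\sqrt\Delta))$. For small $\eta$,

$$a:=B_{S'}-B_S\in[0.8,1.2]\sqrt\Delta,\qquad b:=B_{S_2}-B_S\in[1.9,2.1]\sqrt\Delta,$$

and $B_t-B_S\ge0.8\sqrt\Delta$ throughout $[S',S_2]$. Let $V_1,V_2$ be the velocities of the two rigid motions at $S_2$.

If $e>0$ and $\eta$ is small, neither ball lands again by time $S_2$. Thus

$$V_1=eu+b,\qquad V_2=e(u'-a)+b-a.$$

In this case set $v_*=eu-\sqrt\Delta$.

If $e=0$, monotonicity of $A$ gives $V_1\ge b$ and $V_2\ge b-a$. Each velocity also equals the increment of $B$ since that ball's last contact. Hence $V_1\le2.2\sqrt\Delta$ and $V_2\le1.3\sqrt\Delta$. In this case set $v_*=\sqrt\Delta/2$.

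In both cases $v_*\in[c\sqrt\eta,2]$ is known at time $S$, both heights at $S_2$ lie in $[0,C\eta]$, and

$$V_1-V_2\ge\sqrt\Delta/2,\qquad V_1,V_2\in[v_*,\,v_*+4\sqrt\Delta]. \tag{11}$$

*Step 3: take-off.* Let $E_3$ be the event that the free flight started from $(0,v_*)$ at time $S_2$ stays airborne and ends at time $1$ within $1/32$ of $y$. By Lemma 1, its conditional probability is at least $c\eta^{1/4}$.

On $E_3$, both balls stay above this flight, so they move freely. By (11), they end within $1/32+C\sqrt\eta$ of $y$. Since $1-S_2\ge1/4$, their final heights differ by at least $\sqrt\Delta/8-C\eta\ge\sqrt\eta/50$. Take $E=E_1\cap E_2\cap E_3$. □

Set $\delta=\sqrt\eta/100$ and $\Lambda=\lfloor\delta/\eta\rfloor$. We now fix $\eta$ so small that the probability in Lemma 2 is at least $3/\Lambda$. This is possible because $\Lambda\eta^{1/4}\to\infty$ as $\eta\to0$.

**Lemma 3** (One simulated bounce)**.** *There is an integer $M$, depending only on the simulator, with the following property. Consider a window with $h\le1/M$ and $m\ge M$, and two rollouts with the same noise whose forces $\theta+\pi_k$ are bounded by $1/(M\sqrt\tau)$. Fix the past noise, and suppose the rescaled initial states satisfy $z\in\mathcal K$ and $|z-z'|=\eta$.*

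*Then for every $y\in\mathcal K$, with probability at least $2/\Lambda$, both rescaled final states are within $1/16$ of $y$ and their heights differ by at least $\delta$.*

*Proof.* Otherwise take counterexamples with $M\to\infty$, and a subsequence along which $(z,z',y)$ converges. Let $E$ be the set that Lemma 2 provides for the limit triple.

In each counterexample the rescaled noise is a standard Brownian motion, and both rescaled inputs are within $1/M$ of it. Fix a value $w\in E$ of this noise. By consistency, every subsequence has a further subsequence along which both final states converge to those of rigid motions covered by Lemma 2. The desired conclusion therefore holds at $w$ for all large $M$.

By Fatou's lemma, its probability has lower limit at least $3/\Lambda$. This is a contradiction. □

*Proof of Theorem 1. Step 1: windows.* Put $\bar\theta=1+2L$ and $\tau_0=\min\{1/16,\ (M(\bar\theta+L))^{-2}\}$. For small $h$, choose $J$ with $\tau_1:=2^JMh\in(\tau_0/2,\tau_0]$.

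Divide the $N$ steps into an initial window, of length in $[1/h,1/h+M]$, followed by $K$ windows of lengths

$$2^JM,\ 2^{J-1}M,\ \dots,\ 2M,\ M,\ M,\ \dots,\ M.$$

Since $N\ge2/h$, we have $N/(4M)\le K\le N$ for small $h$. Lemma 3 applies in these $K$ windows to all parameters in $[0,\bar\theta]$.

Call an interval $[\theta^-,\theta^+]$ *live* at the start of a window if, in the units of that window, the state for $\theta^-$ is within $1/4$ of $(1,0)$ and the heights for $\theta^-$ and $\theta^+$ differ by at least $\delta$.

*Step 2: the first live interval.* We claim that $[0,\bar\theta]$ is live after the initial window with probability at least some $c_0>0$, uniformly in small $h$, in $N$ and in the $\pi_k$. It suffices to check this along sequences with $h\to0$ and $\tau_1\to\tau_*$.

Choose a smooth airborne path from $z_0$ to $(\tau_*^{3/2},0)$ in unit time, with input $\phi$. Suppose the rescaled input for $\theta=0$ converges to $\phi$. By (2), the input for $\bar\theta$ then converges, along a subsequence, to $\phi$ plus a function with slope in $[1,1+4L]$. Both limiting free flights are airborne, so they are the only rigid motions with these data. The second ends at least $1/2$ above the first.

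By consistency, there is therefore $\epsilon>0$ such that, far enough along the sequence, the interval is live whenever the rescaled input for $\theta=0$ is within $\epsilon$ of $\phi$. This input is a Brownian motion with bounded adapted drift. Girsanov's theorem and (F3) prove the claim.

*Step 3: branching.* Given a live interval, let $z(\theta)$ be the rescaled state at the start of the window. Put $\vartheta_0=\theta^-$. For $i<\Lambda$, let $\vartheta_{i+1}$ be the first $\theta>\vartheta_i$ with $|z(\theta)-z(\vartheta_i)|=\eta$.

This point exists in $(\vartheta_i,\theta^+]$. Indeed, $z(\vartheta_i)\in\mathcal K$ and

$$|z(\theta^+)-z(\vartheta_i)|\ge\delta-i\eta\ge\eta .$$

Moreover, $\theta\mapsto\min(|z(\theta)-z(\vartheta_i)|,2\eta)$ is continuous, because the rollouts are differentiable. The points $\vartheta_i$ depend only on the past noise.

Let $\rho\in\{1/2,1\}$ be the ratio of the next window length to the current one, with $\rho=1$ for the last window. Apply Lemma 3 to each pair $\vartheta_i,\vartheta_{i+1}$, with $y=(\rho^{3/2},0)$. Retain $[\vartheta_i,\vartheta_{i+1}]$ when the conclusion holds. Since $2^{3/2}/16<1/4$, retained intervals are live for the next window.

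Each live interval thus leaves at least two retained intervals in conditional expectation. No independence between them is needed. The final number $\nu$ of retained intervals satisfies

$$\mathbb E\nu\ge c_02^K,\qquad\nu\le\Lambda^K.$$

These intervals have disjoint interiors. At the endpoints of each, the physical final heights are $O(h^{3/2})$ and differ by at least $\delta(Mh)^{3/2}$. Since $\ell'(0)\ne0$,

$$\int_0^{\bar\theta}|\partial_\theta f|\,\mathrm d\theta\ge c_1h^{3/2}\nu \tag{12}$$

for some $c_1>0$.

*Step 4: returning to $\theta=0$.* The cost depends on $(B,\theta)$ only through $B+\theta\iota$, so $\partial_\theta f=G(B+\theta\iota)$. Let $R=Nh^{1/4}$. For small $h$ we have $\bar\theta T\le R$ and

$$\mathbb P(|B_T|>R)\le2\exp\big(-N/(2\sqrt h)\big)\le\Lambda^{-N}.$$

Integrate (12) over $\{|B_T|\le R\}$ and apply the Cameron–Martin formula:

$$c_1h^{3/2}(c_02^K-1)\le\bar\theta\exp(2\bar\theta R)\;\mathbb E\big[|G|;\,|B_T|\le2R\big].$$

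Here $R/N\to0$, $h\ge1/N$ and $K\ge N/(4M)$. For any $c<\log2/(4M)$ and small $h$, it follows that

$$\mathbb E\big[|G|;\,|B_T|\le2R\big]\ge\exp(cN). \tag{13}$$

If $G$ is square integrable, Gaussian integration by parts along $\iota$ gives $|\mathbb EG|=|\mathbb E[fB_T]|\le\sqrt T\|\ell\|_\infty$. Hence $\operatorname{Var}(G)\ge\exp(2cN)-T\|\ell\|_\infty^2$, which proves (4). □

*Proof of Corollary 1.* (i) Since $f$ is Lipschitz, $G$ is unbiased at every mean. A Gaussian location family with means in an open set is complete, by uniqueness of Laplace transforms. So the conditional expectation of $\widehat g$, given the perturbed forces, equals $G$. Jensen's inequality concludes.

(ii) Let $G_\theta^{\rm a}(B)=\frac12[G(B+\theta\iota)+G(-B+\theta\iota)]$ be the antithetic sample. The integral $\int_0^1G(-B+2\theta\iota)\,\mathrm d\theta$ is half the difference of two costs. Therefore

$$|G(B)|\le\|\ell\|_\infty+2\int_0^1|G^{\rm a}_\theta(B-\theta\iota)|\,\mathrm d\theta.$$

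Integrate over $\{|B_T|\le2R\}$, and undo the shift at a cost of at most $\exp(3R)$. By (13), some $\theta\in[0,1]$ satisfies $\mathbb E|G_\theta^{\rm a}|\ge\exp(3cN/4)$.

Fix this $\theta$. Let $u_j\sim\mathcal N(0,I_N)$ be the normalized perturbations, let $a_j\in\mathbb R^N$ be the antithetic gradient samples, and put $H_j=I-u_ju_j^\top$. By Scheffler et al. [2026, eq. (24)], CFoBG equals antithetic ZoBG plus

$$U=\frac1{n(n-1)}\sum_{j\ne k}H_ka_j .$$

Let $d=\mathbf 1/\sqrt N$ and $\psi=1-\langle d,u_1\rangle^2$. Using $\mathbb E\psi=0$, $\mathbb EH_k=0$ and $\mathbb E[\psi H_1]=2dd^\top$, we obtain

$$n(n-1)\,\mathbb E[\psi\langle d,U\rangle\mid u_2]=2\langle d,a_2\rangle+2(n-2)\langle d,\mathbb Ea_1\rangle+\langle d,H_2\,\mathbb E[\psi a_1]\rangle .$$

By Gaussian integration by parts and boundedness of $f$, the last two terms have $L^2$ norm $O(nN)$. The first is distributed as $2G_\theta^{\rm a}/\sqrt N$. Cauchy–Schwarz then gives $\|U\|_{L^2}\ge n^{-2}\exp(cN/2)-CN$. Finally, antithetic ZoBG has root-mean-square error $O(\sqrt N)$. □

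## C Proofs for Section 4

**Setting for Theorem 2.** First take $\pi_k=0$. Put $s_k=x_k/h^{3/2}$ and $y_k=\partial_\theta x_k/h^2$. At $\theta=0$, for independent standard Gaussians $\xi_k$, we have almost surely

$$s_{k+1}=\max(0,\,2s_k-s_{k-1}+\xi_k),\qquad y_{k+1}=(2y_k-y_{k-1}+1)\,\mathbf 1_{s_{k+1}>0}, \tag{14}$$

with $y_0=y_{-1}=0$. The *state at scale $m$* is $(s_k/m^{3/2},(s_k-s_{k-1})/m^{1/2})$.

Call $k$ a *tap* if $s_{k-1}\in(0,1)$, $s_k=0$ and $s_{k+1}\in(0,2)$. During the flight after a tap, (14) gives $y_{k+i}=-i\,y_{k-1}+i(i+1)/2$. Hence

$$|y_{k+i}|\ge\tfrac i2|y_{k-1}|\qquad\text{whenever }|y_{k-1}|\ge N+1. \tag{15}$$

**Lemma 4** (Tap)**.** *Suppose the state at scale $m$ lies in a fixed compact airborne set. For large $m$, with probability at least $cm^{-1/2}$, the next zero height is a tap and occurs between $0.4m$ and $0.6m$ steps later.*

*Proof.* Take a path as in (F3) that is positive before time $7/16$ and equals $1/2-t$ afterwards. Let $\phi$ be its input. Write the rescaled noise as $B^\circ+Z\iota$, where $B^\circ$ is a Brownian bridge and $Z\sim\mathcal N(0,1)$ is independent of it.

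For a small fixed $\epsilon$, the event $\|B^\circ-(\phi-\phi(1)\iota)\|_\infty\le\epsilon$ has probability at least $c$. Fix such a bridge, and let $Z$ range over $[\phi(1)-\epsilon,\phi(1)+\epsilon]$. The unconstrained heights $\hat s_j$ are then positive up to an index $j(Z)\in[0.45m,0.55m]$. From step $0.44m$ on, they decrease by between $\sqrt m/2$ and $2\sqrt m$ per step. For $j\in[0.45m,0.55m]$,

$$\partial_Z\hat s_j=\frac{j(j+1)}{2\sqrt m}\in[m^{3/2}/10,\ m^{3/2}].$$

As $Z$ sweeps its interval, $j(Z)$ therefore increases by at least $\epsilon m/10-2$. For each intermediate $j$, the condition $\hat s_j\in(0,1)$ holds on an interval of values of $Z$ of length at least $m^{-3/2}$. These intervals are disjoint, since $j(Z)=j$ on each.

So, with probability at least $cm^{-1/2}$, the first zero height occurs in the required range and is preceded by a height in $(0,1)$. This event is known at that stopping time. The zero is a tap if the next Gaussian lies in $(1,2)$, which has constant conditional probability. □

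*Proof of Theorem 2. Step 1: the tail.* We concatenate three phases by the strong Markov property.

First apply Lemma 4 from the initial state, with $m=\lfloor N/4\rfloor$. With probability at least $cN^{-1/2}$, the first zero is a tap $k\in[0.4m,0.6m]$. Then $y_{k-1}=k(k-1)/2\ge cN^2$, so (15) applies. It continues to apply below, since $|y|$ increases from each tap to the next.

Next, after a tap the height sequence dominates the process $Y$ of (F1), and it exceeds $Y$ by $O(m)$ over $m$ free steps. Apply Lemma 1(b) and then Lemma 4, both at a large constant scale $M$. With probability at least $c_2M^{-3/4}$, where $c_2$ does not depend on $M$, the next zero is another tap, more than $M$ and at most $2M$ steps later. By (15), this multiplies $|y|$ by at least $M/2$. Repeat this $J$ times, for any $J\le N/(8M)$.

Finally, apply Lemma 1(b) to the remaining steps, of which there are at least $N/2$. Choose its target low enough that $|\ell'(x_N)|\ge|\ell'(0)|/2$. This phase has probability at least $cN^{-1/4}$ and multiplies $|y|$ by at least $N/4$. Since $G=\ell'(x_N)h^2y_N$,

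$$\mathbb P\big(|G|\ge cN(M/2)^J\big)\ge cN^{-3/4}(c_2M^{-3/4})^J .$$

Given $\alpha>3/4$, choose $M$ with $c_2M^{-3/4}\ge(M/2)^{-\alpha}$. Taking the least $J$ with $cN(M/2)^J\ge t$ proves (5).

For general state-independent $\pi_k$, the gradient $G$ is the same function of the input. The Cameron–Martin formula and Hölder's inequality give $\mathbb P_\pi(E)\ge c_q\mathbb P_0(E)^q$ for every set $E$ of inputs and every $q>1$. Hence (5) still holds for every $\alpha>3/4$.

*Step 2: the average.* Let $Q(\xi;\lambda)$ be the supremum, over intervals of length $\lambda$, of the probability that $\xi$ lies in the interval. For i.i.d. copies $G_i$ of $G$, the Kolmogorov–Rogozin inequality [Rogozin, 1961] states that

$$Q\Big(\sum_{i\le n}G_i;\lambda\Big)\le C\big[n(1-Q(G;\lambda))\big]^{-1/2}.$$

Take $t=n^{1+\beta}$, and choose $\alpha>3/4$ with $\alpha(1+\beta)<1$. With probability at least $c$ the ball never touches the floor, and then $|G|\le C\le t$. An interval of length $2t$ cannot meet both $[-t,t]$ and the complement of $(-4t,4t)$. By (5), it follows that $1-Q(G;2t)\ge ct^{-\alpha}$ in the stated range of $n$, after decreasing the constant that defines this range. Therefore

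$$\mathbb P(|\overline G_n-g|\le n^\beta)\le Cn^{-(1-\alpha(1+\beta))/2},$$

which is (6). □

*Proof of Theorem 3.* Let $F_k(z,\theta)$ be the expected cost from state $z$ at step $k$, so that $F_N=\ell(x)$. Let $z^+(b)$ and $z^-(b)$ be the next states on the free and impact branches when the Brownian increment is $b$. Both are affine in $(z,\theta,b)$, and

$$F_k(z,\theta)=\int_{b_k}^\infty F_{k+1}(z^+(b),\theta)\,p_h(b)\,\mathrm db+\int_{-\infty}^{b_k}F_{k+1}(z^-(b),\theta)\,p_h(b)\,\mathrm db .$$

By backward induction, $F_k$ is bounded and $\mathcal C^1$, with bounded derivatives. Put $D_k=\nabla_zF_k(z_k,0)\cdot\dot z_k+\partial_\theta F_k(z_k,0)$. Leibniz's rule gives

$$\mathbb ED_k=\mathbb ED_{k+1}-\mathbb E\big[p_h(b_k)\,\dot b_k\,(f_k^+-f_k^-)\big].$$

Since $D_0=g$ and $D_N=\ell'(x_N)\dot x_N$, summing over $k$ proves unbiasedness.

On either branch, $|\dot v_{k+1}|\le|\dot v_k|+h$. Hence $|\dot v_k|\le T$, $|\dot x_k|\le T^2$ and $|\dot b_k|\le3T^2/h$. Together with $p_h\le(2\pi h)^{-1/2}$ and $|f_k^+-f_k^-|\le2\|\ell\|_\infty$, these give the stated bound. □
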